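# A short proof of the continuous time convergence rate of potential induced random walks on finite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Chow, Ye and Zhou on the exponential convergence, in continuous time, of the potential induced random walk on a finite connected graph. The proof follows the difference between the current and stationary distributions instead of their ratio. This difference has sum zero, so the spectral gap of the graph applies to it directly, and no weighted Poincaré inequality or comparison of variances is needed. We recover the original constant for the walk and improve it for the teleportation matrix. In discrete time, the bound for the walk holds if the spectral gap is at most 2, but it fails on some graphs.

**Keywords** Random walk · Random teleportation · Potential · Spectral gap · Finite graphs

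## 1 Introduction

In this paper, we simplify the proof of the main theorem of Chow, Ye and Zhou [7, Theorem 3.3]. Their walk moves from a node to a neighbor $y$ with probability proportional to $e^{-\phi(y)/\beta}$, where $\phi$ is a potential and $\beta>0$. On a finite connected graph, the distribution $p(t)$ of the continuous time walk satisfies

$$
\left\|\frac{p(t)}{p^*}-1\right\|_{p^*}\le \left\|\frac{p(0)}{p^*}-1\right\|_{p^*}\exp\left(-\frac{C\lambda t\,e^{-2\phi^*/\beta}}{p^*_{\max}}\right). \tag{1.1}
$$

Here $p^*$ is the stationary distribution, $C$ is its normalizing constant, $\phi^*=\max\phi$, and $\lambda$ is the spectral gap of the graph.

In the literature, such estimates are usually proved for the ratio $h=p/p^*-1$. The proof in [7] differentiates $\|h\|_{p^*}^2$, applies a Poincaré-type inequality quoted from [3], and ends with Gronwall's inequality. A related weighted estimate for Fokker–Planck equations on graphs appears in [4]. The simplest earlier route to (1.1) that we know is the comparison method of Diaconis and Saloff-Coste [8]; see also [1, Sect. 8.1] and [11, Chaps. 13 and 20].

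These arguments meet the same obstacle. The gap $\lambda$ controls vectors whose ordinary mean is zero, whereas $h$ has mean zero with respect to $p^*$. One must therefore recenter $h$ and compare two variances, or use the Courant–Fischer min–max theorem. We avoid the obstacle by following $p-p^*$, whose entries already sum to zero. Each decay rate is then a quotient whose numerator and denominator can be bounded at once. Table 1 compares the arguments.

**Table 1** Steps in the proofs of (1.1). All three also bound the edge weights from below.

| | Proof in [7] | Comparison method | This paper |
|---|---|---|---|
| Unknown | $p/p^*-1$ | $p/p^*-1$ | $p-p^*$ |
| Passage between the two means | Quoted Poincaré inequality | Variance comparison or min–max | Not needed |
| Source of the rate | Differential inequality and Gronwall | Variational formula for the gap of the chain | One scalar product |

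The comparison proof is already short, so the saving over it is modest, and our tools are classical. Lemma 3.1 adapts the standard lower bound for the eigenvalues of a product of positive definite matrices (see [10] for background). Weighted Laplacians are inverted on vectors of sum zero in electrical network theory and in the study of gradient flows on graphs [6]. The quotient in (3.4) also underlies the known criterion $\mathcal L^2\succeq\gamma\mathcal L$ for a spectral gap, stated for instance in [5, Lemma 1.3]. We assume none of these results. The only theorem we use is the spectral theorem in finite dimensions.

Section 2 defines the process and rescales its weights. Section 3 proves the estimate for the walk and for teleportation together, and then treats discrete time. Section 4 concludes.

## 2 The process

### 2.1 Potential induced random walk and teleportation

Let $G$ be an undirected graph on a set $V$ of $N\ge2$ nodes. As in [7], put $e(x,y)=1$ if $x$ and $y$ are adjacent or equal, and $e(x,y)=0$ otherwise. Write $E=[e(x,y)]$, $d(x)=\sum_y e(x,y)$ and $D=\operatorname{diag}(d(x))$. Vectors are rows, $|\cdot|$ is the Euclidean norm, and

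$$
H=\Big\{v\in\mathbf R^V:\ \sum_x v_x=0\Big\}.
$$

The Laplacian $L=D-E$ satisfies $vLv^T=\frac12\sum_{x,y}e(x,y)(v_x-v_y)^2$. The spectral gap $\lambda$ is the smallest eigenvalue of $L$ on $H$, that is, its second smallest eigenvalue. This is Fiedler's algebraic connectivity [9], and it is positive exactly when $G$ is connected.

Fix $\phi:V\to\mathbf R$, $\beta>0$ and an integer $n\ge0$, and set $r=n/N$. The transition matrix of [7, Eq. (2.8)] is

$$
M(x,y)=\frac{(e(x,y)+r)\,e^{-\phi(y)/\beta}}{\sum_z (e(x,z)+r)\,e^{-\phi(z)/\beta}}. \tag{2.1}
$$

The case $n=0$ is the random walk, and $n\ge1$ is random teleportation.

**Remark 2.1** In [7], the spectral gap is described as the "second largest" eigenvalue of $D-E$. We read this as second smallest, which is what the Poincaré inequality used there requires.

**Remark 2.2** The teleportation algorithm of [7] samples $n$ extra nodes in each step. The matrix (2.1) replaces the number of times a node is sampled by its mean $r$. Our results on teleportation, like the analysis in [7], concern this matrix.

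### 2.2 Stationary distribution

Measuring the potential from its maximum $\phi^*$, we define

$$
a_{xy}=(e(x,y)+r)\,e^{(2\phi^*-\phi(x)-\phi(y))/\beta},\qquad s_x=\sum_y a_{xy},\qquad \Delta=\max_x s_x .
$$

Thus $a_{xy}=a_{yx}\ge e(x,y)+r$ and $M(x,y)=a_{xy}/s_x$. With $S=\operatorname{diag}(s_x)$ and $A=S-[a_{xy}]$, we have

$$
I-M=S^{-1}A. \tag{2.2}
$$

The matrix $A$ is symmetric, and its rows and columns sum to zero. Hence $vA\in H$ for every $v$, and the vector $s=[s_x]$ satisfies $s(I-M)=0$. Normalizing $s$ gives the stationary distribution of [7]:

$$
p_x^*=Ce^{-2\phi^*/\beta}s_x,\qquad C^{-1}=\sum_{x,y}(e(x,y)+r)\,e^{-(\phi(x)+\phi(y))/\beta}.
$$

With $p^*_{\max}=\max_x p^*_x$, the constants in (1.1) therefore combine into one:

$$
\frac{Ce^{-2\phi^*/\beta}}{p^*_{\max}}=\frac1\Delta. \tag{2.3}
$$

## 3 Convergence analysis

### 3.1 Continuous time evolution

The continuous time process of [7, Sect. 3.1] jumps from $x$ to $y$ at rate $M(x,y)$. In other words, its distribution obeys

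$$
p'(t)=-p(t)(I-M). \tag{3.1}
$$

Since $p^*$ is stationary, the difference $p(t)-p^*\in H$ obeys the same equation. The norm in (1.1) is given by $\|f\|_{p^*}^2=\sum_x p_x^*f_x^2$, so

$$
\left\|\frac{p}{p^*}-1\right\|_{p^*}^2=\Big(\sum_x s_x\Big)\,\langle p-p^*,\,p-p^*\rangle,\qquad\text{where }\ \langle u,v\rangle:=uS^{-1}v^T. \tag{3.2}
$$

### 3.2 Convergence results

We assume from now on that $G$ is connected or $n\ge1$. Equivalently, $\lambda+n>0$.

**Lemma 3.1** *If $u\in H$ is nonzero and $uS^{-1}A=\mu u$, then $\mu\ge(\lambda+n)/\Delta$.*

*Proof* For $v\in H$ we have $\frac12\sum_{x,y}(v_x-v_y)^2=N|v|^2$. Since $a_{xy}\ge e(x,y)+r$,

$$
vAv^T=\frac12\sum_{x,y}a_{xy}(v_x-v_y)^2\ \ge\ vLv^T+n|v|^2\ \ge\ (\lambda+n)|v|^2. \tag{3.3}
$$

So the symmetric map $v\mapsto vA$ is invertible on $H$, and the eigenvalues of its inverse lie in $(0,1/(\lambda+n)]$. Hence $u=vA$ for some $v\in H$ with $0<uv^T\le|u|^2/(\lambda+n)$. Multiply $uS^{-1}A=\mu u$ on the right by $v^T$. As $Av^T=u^T$, we get

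$$
\mu=\frac{uS^{-1}u^T}{uv^T}\ \ge\ \frac{|u|^2/\Delta}{|u|^2/(\lambda+n)}=\frac{\lambda+n}{\Delta}. \tag{3.4}
$$

□

**Theorem 3.2** *Suppose that $G$ is connected or $n\ge1$. Let $p(t)$ solve (3.1) from any initial distribution. Then for all $t\ge0$,*

$$
\left\|\frac{p(t)}{p^*}-1\right\|_{p^*}\le \left\|\frac{p(0)}{p^*}-1\right\|_{p^*}\exp\left(-\frac{C(\lambda+n)\,t\,e^{-2\phi^*/\beta}}{p^*_{\max}}\right). \tag{3.5}
$$

*Proof* The map $u\mapsto uS^{-1}A$ sends $H$ into $H$. It is self-adjoint for $\langle\cdot,\cdot\rangle$ because $S^{-1}AS^{-1}$ is symmetric. Expand $p(0)-p^*$ in an orthonormal eigenbasis of this map. By (2.2) and (3.1), at time $t$ a coefficient with eigenvalue $\mu$ has been multiplied by $e^{-\mu t}$. This factor is at most $e^{-(\lambda+n)t/\Delta}$ by Lemma 3.1. Now (3.2) and (2.3) give (3.5). □

For $n=0$, this is [7, Theorem 3.3] with the same constant. For $n\ge1$, it strengthens [7, Theorem 3.5], which has $(N-1)/N<1$ in place of $\lambda+n\ge1$. We do not need $G$ to be non-bipartite or $p(0)$ to be uniform.

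**Corollary 3.3** *In the setting of Theorem 3.2, let $\phi$ be constant and let $d^*=\max_x d(x)$. Then $p_x^*\propto d(x)+n$ and*

$$
\left\|\frac{p(t)}{p^*}-1\right\|_{p^*}\le \left\|\frac{p(0)}{p^*}-1\right\|_{p^*}e^{-(\lambda+n)t/(d^*+n)}.
$$

*Proof* In this case $s_x=d(x)+n$, so $\Delta=d^*+n$. □

This contains [7, Corollaries 3.4 and 3.6]. For constant potential, (2.1) is known as the random walk with jumps. Avrachenkov and Bogdanov [2, Sect. 3] bound its gap below by $n/(d^*+n)$ using the Dobrushin coefficient.

**Remark 3.4** The bound (3.5) can be attained. If $G$ is regular and $\phi$ is constant, then $I-M$ acts on $H$ as $(L+nI)/\Delta$. Equality then holds whenever $p(0)-p^*$ is an eigenvector of $L$ with eigenvalue $\lambda$.

### 3.3 Discrete time

The theorems of [7] are stated in terms of the discrete algorithms, although the analysis there is of (3.1). We now check how much of the estimate holds in discrete time.

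**Corollary 3.5** *Suppose that $G$ is connected or $n\ge1$, and let $p(t)=p(0)M^t$ for $t=0,1,2,\dots$. Then*

$$
\left\|\frac{p(t)}{p^*}-1\right\|_{p^*}\le \left\|\frac{p(0)}{p^*}-1\right\|_{p^*}e^{-\min\{\lambda+n,\,2\}\,t/\Delta}.
$$

*Proof* In the expansion used for Theorem 3.2, each step multiplies a coefficient by an eigenvalue $1-\mu$ of $M$. Since $M(x,x)=a_{xx}/s_x\ge1/\Delta$, the matrix $M-I/\Delta$ has nonnegative entries and row sums $1-1/\Delta$. Its eigenvalues thus have modulus at most $1-1/\Delta$, which gives $1-\mu\ge-1+2/\Delta$. Together with Lemma 3.1, this yields

$$
|1-\mu|\le 1-\frac{\min\{\lambda+n,2\}}{\Delta}\le e^{-\min\{\lambda+n,2\}/\Delta}.
$$

□

So the discrete chain also converges exponentially fast. For $n\ge1$ it satisfies the bound of [7, Theorem 3.5], and for $n=0$ it satisfies (1.1) whenever $\lambda\le2$.

**Remark 3.6** Without some restriction, (1.1) is false in discrete time, even for a non-bipartite graph and a uniform start. Add a perfect matching inside one side of $K_{6,6}$, and take $n=0$ and $\phi$ constant. Then $s_x=7$ on one side and $s_x=8$ on the other, so $\Delta=8$. Also $\lambda\ge6$, because $K_{6,6}$ has gap 6 and adding edges cannot decrease $vLv^T$.

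For uniform $p(0)$, the vector $u=p(0)-p^*$ equals $1/180$ on the first side and $-1/180$ on the second. Since $\frac17-\frac68=-\frac{17}{28}$ and $\frac67-\frac28=\frac{17}{28}$, we have $uM=-\frac{17}{28}u$. But $\frac{17}{28}>\frac12>e^{-3/4}\ge e^{-\lambda/\Delta}$, so (1.1) fails for every integer $t\ge1$. The general statement must therefore be read in continuous time, as in Theorem 3.2.

## 4 Concluding remarks

The continuous time rate of Chow, Ye and Zhou comes from the factorization $I-M=S^{-1}A$. On vectors of sum zero, the quadratic forms of the two factors are bounded below by $1/\Delta$ and $\lambda+n$, and every decay rate is at least their product. Following $p-p^*$ keeps the whole argument among such vectors, and it treats the walk and teleportation in one proof.
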